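# Optimal Confidence Bounds for Decision Tree Splits: Chains, Fans and the Kearns–Mansour Index

Claude

*Autonomous unpublished manuscript*

**Abstract**—A streaming decision tree expands a leaf once confidence intervals for the gains, valid for all candidate splits at once, are narrow enough. The available intervals are derived for one split and extended by a union bound, at a price logarithmic in the number $m$ of examples. We ask what the true price is. For every concave splitting criterion satisfying a mild growth condition, and every class of splits, we determine the smallest simultaneous confidence radius up to constant factors. It has the same order as the smallest tolerance within which any algorithm can find the best split. For classes of finite VC dimension, this order depends on the class only through two combinatorial patterns, which we call chains and fans. Entropy and the Gini index never pay a factor that grows with $m$. For the Kearns–Mansour index the order is always one of $\sqrt{1/m}$, $\sqrt{(\ln\ln m)/m}$ and $\sqrt{(\ln m)/m}$, attained respectively by one-versus-rest, axis-parallel and oblique splits. For axis-parallel splits we also find the exact constant. The lower bounds hold for algorithms that stop adaptively, and a variant of the confidence tree algorithm matches them.

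## I. Introduction

Decision trees are among the standard classifiers for data streams. In the Hoeffding tree algorithm [1] and its descendants, each leaf collects examples until the data justify a split. After $m$ examples, the decision relies on a confidence radius of the form

$$\varepsilon_{\rm hof}(m,\delta)=R\sqrt{\frac{\ln(1/\delta)}{2m}}. \tag{1}$$

The leaf is expanded when the best empirical gain is separated from the others, or when the radius falls below a tie-break tolerance $\tau$.

Gains are nonlinear in the data, so Hoeffding's inequality does not justify (1). De Rosa [2], extending work with Cesa-Bianchi [3], derived valid radii for three criteria: entropy, the Gini index, and the index $\sqrt{p(1-p)}$ of Kearns and Mansour [4]. For a fixed split, the last two have the form (1), while the entropy radius has an extra factor $\ln m$. Threshold splits on $d$ attributes are then handled by replacing $\delta$ with $\delta/(dm)$. In this analysis entropy looks hardest, and all three criteria pay the same factor $\sqrt{\ln m}$ for the search over splits.

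We ask how much the search really costs, and how the cost depends on the criterion and on the class of splits. The answer reverses the ranking. The table gives the optimal radius at a fixed confidence level. Each entry is also the optimal tolerance for selecting a split by any method.

| Splits | Entropy, Gini | Kearns–Mansour |
|---|---|---|
| one category against the rest | $\sqrt{1/m}$ | $\sqrt{1/m}$ |
| axis-parallel thresholds; intervals | $\sqrt{1/m}$ | $\sqrt{(\ln\ln m)/m}$ |
| oblique splits; conjunctions of two thresholds | $\sqrt{1/m}$ | $\sqrt{(\ln m)/m}$ |

Every nontrivial class of finite VC dimension behaves like one of these rows, and the same three-way classification governs general criteria.

Section II reviews earlier work, and Section III defines the problem and the types of split classes. Section IV gives the matching bounds. Section V applies them to streams, and Section VI concludes. The main proofs are in the appendices.

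## II. Related work

Rutkowski et al. [5] used McDiarmid's inequality to bound the deviations of empirical gains, and [2], [3] also controlled the bias. Blanc et al. [6] estimate gains under a Hölder condition on the criterion. More recently, Pham et al. [7] found the tight bounded-difference constant of the Gini gain. Amoukou et al. [8] give anytime-valid tests of whether a split improves on the unsplit leaf, and Köbschall et al. [9] trigger splits with a Rademacher bound on classification error. Ta and Vu [10] determine the memory needed to approximate the best split of a given stream. None of these works determines the optimal statistical accuracy of split selection.

Two of our special cases follow from standard results. The Gini impurity is Lipschitz in the cell probabilities, so classical VC theory applies to it. For a single fixed split, the factor $\ln m$ for entropy can be removed using [11], [12].

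Our upper bounds rely on peeling and local envelopes, as developed for weighted empirical processes by Alexander [13] and Giné and Koltchinskii [14]. The iterated logarithm is classical for the standardized empirical distribution function [15], and the series in Corollary 2 is a discrete form of the integral test for weighted empirical processes [16]. These results describe the empirical measure. They do not say whether some other procedure could choose a better split.

For classification error, logarithmic factors have been tied to the star number [17], [18] and, for proper learners, to the hollow star number [19]. A fan is a star whose sets share a point, and Lemma 2(a) adapts the link between stars and disagreement regions in [17]. The shared point matters: one-versus-rest splits, intervals and halfplanes all have infinite star number, yet they occupy three different rows of the table. Our Ramsey arguments are in the spirit of unavoidable traces [20] and indiscernible sequences [21].

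To our knowledge, the classification, the lower bounds against all algorithms, and the exact minimax constant are new.

## III. Batch split selection

Fix a leaf, and let $P$ be the law of the examples $(X,Y)\in\mathcal X\times\{0,1\}$ that reach it. Let $\mathcal F$ be a class of splits $F:\mathcal X\to\{0,1\}$. To avoid measurability questions we take $\mathcal F$ countable, so thresholds and coefficients in our examples are rational. The sets $F^{-1}(0)$ and $F^{-1}(1)$ are called *cells*, and $D$ is the VC dimension of the family of all cells. We assume that $\mathcal F$ induces at least two different partitions of $\mathcal X$ into two nonempty cells.

A *criterion* is a concave function $\Phi$ on $[0,1]$ with $\Phi(p)=\Phi(1-p)$ and $\Phi(0)=0$, scaled so that $\Phi(1/2)=1/2$. We also require that, for some $\beta\in(0,1]$ and $p_0\in(0,1/2]$,

$$\Phi(p)/p^{\beta}\ \text{ is nondecreasing on }(0,p_0]. \tag{2}$$

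This covers scaled entropy, the Gini index $2p(1-p)$, the Kearns–Mansour index, the classification error, and all scaled powers $(p(1-p))^\alpha$ with $0<\alpha\le1$.

Let $\psi(a,b)=(a+b)\Phi\big(b/(a+b)\big)$, with $\psi(0,0)=0$. This function is symmetric, concave, positively homogeneous and nondecreasing in each argument. Since $\psi(a,a)=a$,

$$\min\{a,b\}\le\psi(a,b)\le\max\{a,b\}. \tag{3}$$

For a set $A$, write $a_A=P(X\in A,Y=1)$ and $b_A=P(X\in A,Y=0)$. The *impurity* of a split with cells $A,A^c$ is

$$I(F)=\psi(a_A,b_A)+\psi(a_{A^c},b_{A^c})\in[0,\tfrac12].$$

This is the quantity $\Phi(Y\mid F)$ estimated in [2]. The gain is $\Phi(P(Y=1))-I(F)$, so maximizing gain means minimizing $I$. A split is *$\tau$-optimal* if its impurity is at most $\inf_{F}I(F)+\tau$. Hats denote plug-in estimates from $m$ i.i.d. examples.

Throughout, $0<\delta\le1/4$ and $\ell=\ln(1/\delta)$. We study two quantities.

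- The *optimal radius* $\varepsilon^*(m,\delta)$ is the infimum of the $\varepsilon$ for which some estimator is, under every $P$, within $\varepsilon$ of $I(F)$ for all $F\in\mathcal F$ simultaneously with probability at least $1-\delta$.
- The *optimal tolerance* $\tau^*(m,\delta)$ is the infimum of the $\tau$ for which some rule, possibly randomized, returns under every $P$ a $\tau$-optimal member of $\mathcal F$ with probability at least $1-\delta$.

Minimizing the estimates shows that $\tau^*\le2\varepsilon^*$.

**Definition 1.** An *$n$-chain* consists of points $x_1,\dots,x_{n+1}$ and cells $A_1,\dots,A_n$ such that $x_j\in A_i$ exactly when $j\le i$. An *$n$-fan* consists of distinct points $x,z_1,\dots,z_n$ and cells $A_1,\dots,A_n$, all containing $x$, such that $z_j\in A_i$ exactly when $j=i$. We call $n$ the size of the pattern. The class $\mathcal F$ has

- *type 1* if its chains and its fans have bounded size;
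- *type 2* if its fans have bounded size but its chains do not;
- *type 3* if its fans have unbounded size and $D<\infty$;
- *type 4* if $D=\infty$.

A shattered set of $n+1$ points gives an $n$-fan, so every class has exactly one type.

Finite classes have type 1. So do the splits $\mathbb I\{x=c\}$ on an infinite set of categories, whose chains and fans have size at most 2.

Axis-parallel thresholds in $\mathbb R^d$ have type 2. Their cells form $2d$ nested families, so fans have size at most $2d$. Intervals on the line also have type 2, because each $z_i$ must be adjacent to $x$ in the cyclic order.

Halfplanes have type 3: take $x=(0,n^2)$, $z_i=(i,-i^2)$ and $A_i=\{x_2+2ix_1\ge i^2\}$. So do conjunctions of two thresholds: take $x=(0,0)$, $z_i=(i,n+1-i)$ and $A_i=\{x_1\le i,\ x_2\le n+1-i\}$.

## IV. Confidence bounds for split classes

### A. Bound for a general criterion

Put $\omega_j=2^{j/2}\Phi(2^{-j})$ for $j\ge1$. For real $m\ge2$, let $L=\lfloor\log_2m\rfloor$, and let $\omega_{(1)}\ge\dots\ge\omega_{(L)}$ be $\omega_1,\dots,\omega_L$ in sorted order. Define

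$$\rho_1(m)=\frac{\omega_{(1)}}{\sqrt m},\qquad
\rho_2(m)=\max_{i\le L}\ \omega_{(i)}\sqrt{\frac{\ln(i+1)}m},\qquad
\rho_3(m)=\max_{j:\,j2^j\le m}\omega_j\sqrt{\frac jm}.$$

Each $\sqrt m\,\rho_t(m)$ is nondecreasing in $m$ and bounded below by a positive absolute constant.

The intuition is that $\omega_j/\sqrt m$ is the error caused by the minority class in a heavy cell whose minority fraction is about $2^{-j}$. The heavy cells of a type 1 class display boundedly many such scales at once. A chain can display all scales, with one nearly independent error for each, and $\rho_2$ is the order of the largest of independent Gaussian errors of these sizes [22]. A fan can display exponentially many errors in $j$ at the single scale $2^{-j}$.

**Theorem 1.** *Let $D<\infty$ and $m\ge2\max\{D,\ell\}$. With probability at least $1-\delta$,*

$$\sup_{F\in\mathcal F}\big|\hat I(F)-I(F)\big|\le C\big(\rho_t(m/D)+\rho_1(m/\ell)\big).$$

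*This holds for $t=3$ with an absolute constant $C$. It holds for $t=2$ if all fans have size at most $f$, and for $t=1$ if all fans and chains have size at most $f$, with $C$ depending only on $f$.*

*Proof.* See Appendix A.

**Theorem 2.** *If $\mathcal F$ has type $t\le3$, there are $c,C>0$ such that, for $m\ge C\ell$,*

$$\tau^*(m,\delta)\ge c\big(\rho_t(m)+\rho_1(m/\ell)\big).$$

*The constants depend only on $\Phi$ and $\mathcal F$, and for $t\le2$ only on $\Phi$. The same lower bound holds for sequential rules whose expected number of examples is at most $m/100$ under every $P$. If $\mathcal F$ has type 4, then $\tau^*(m,\delta)=1/2$ for all $m$.*

*Proof.* See Appendix B.

Since $\rho_t(m/D)\le\sqrt D\,\rho_t(m)$, the two theorems match.

**Corollary 1.** *For every criterion and every class of type $t\le3$, if $m\ge C\ell$ then*

$$\varepsilon^*(m,\delta)\asymp\tau^*(m,\delta)\asymp\rho_t(m)+\rho_1(m/\ell),$$

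*with all constants depending only on $\Phi$ and $\mathcal F$.*

Thus finding one good split is as hard as estimating all impurities, and the plug-in estimate is optimal for both tasks. We can also say exactly when (1) can be rescued by enlarging $R$.

**Corollary 2.** *There is a finite $R$ with $\varepsilon^*\le\varepsilon_{\rm hof}$ for all $m$ and $\delta$ if and only if one of the following holds:*

- *$\mathcal F$ has type 1 and $\Phi(p)=O(\sqrt p)$ as $p\to0$;*
- *$\mathcal F$ has type 2 and $\sum_j\exp(-B/\omega_j^2)<\infty$ for some $B>0$;*
- *$\mathcal F$ has type 3 and $\Phi(p)=O\big(\sqrt{p/\ln(1/p)}\big)$ as $p\to0$.*

*Proof.* The range $m<C\ell$ is trivial, and boundedness of $\sqrt m\rho_t(m)$ implies that of $\sqrt m\rho_1(m)$. By Corollary 1, the property therefore holds exactly when $\sqrt m\rho_t(m)$ is bounded. This settles types 1 and 3.

For type 2, if $\omega_{(i)}^2\ln(i+1)\le B/2$ for all $i$ and $L$, the series is at most $\sum_i(i+1)^{-2}$. Conversely, if the series has sum $S<\infty$, then the $\omega_j$ are bounded and $i\exp(-B/\omega_{(i)}^2)\le S$. These two facts bound $\omega_{(i)}^2\ln(i+1)$. ∎

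For the splits most used in practice, we also obtain the dependence on the dimension.

**Theorem 3.** *For axis-parallel thresholds in $\mathbb R^d$ and $m\ge C\ln(d/\delta)$,*

$$\varepsilon^*(m,\delta)\asymp\tau^*(m,\delta)\asymp\rho_2(m)+\rho_1\big(m/\ln(d/\delta)\big),$$

*with all constants depending only on $\Phi$. The plug-in estimate attains the upper bound.*

*Proof.* See Appendix C.

### B. Bound for the entropy and the Gini index

For both criteria $\omega_j=O(j2^{-j/2})$, so all three rates have order $m^{-1/2}$. Theorem 1 gives the radius $C\sqrt{(D+\ell)/m}$, with an absolute constant, for every class. For axis-parallel thresholds,

$$\varepsilon^*\asymp\tau^*\asymp\sqrt{\frac{\ln(d/\delta)}m}.$$

For fixed $d$ and $\delta$, this improves the radii of [2] by a factor of order $(\ln m)^{3/2}$ for entropy and $(\ln m)^{1/2}$ for Gini.

### C. Bound for the Kearns–Mansour index

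Here $\omega_j=\sqrt{1-2^{-j}}$, so all scales contribute equally. Corollary 1 becomes

$$\varepsilon^*\asymp\tau^*\asymp\sqrt{\frac{\ell+g(m)}m},\qquad
g(m)=\begin{cases}0&\text{for type 1,}\\ \ln\ln m&\text{for type 2,}\\ \ln m&\text{for type 3.}\end{cases} \tag{4}$$

Among the powers $(p(1-p))^\alpha$, only $\alpha=1/2$ separates all three types. For $\alpha>1/2$ all three rates have order $m^{-1/2}$. For $\alpha<1/2$ we have $\rho_1\asymp\rho_2\asymp m^{-\alpha}$ and $\rho_3\asymp((\ln m)/m)^\alpha$.

For thresholds, the leading constant can be computed.

**Theorem 4.** *For the Kearns–Mansour index and axis-parallel thresholds in $\mathbb R^d$, with $d$ and $\delta$ fixed and $m\to\infty$,*

$$\tau^*(m,\delta)=(1+o(1))\sqrt{\frac{\ln\ln m}{2m}}.$$

*The empirically best split attains this tolerance.*

*Proof.* See Appendix D.

This is Hoeffding's formula (1) with $R=1$ and with $1/\delta$ replaced by $\ln m$. The sample size is fixed, so the iterated logarithm is unrelated to optional stopping. It comes from the roughly $\ln m$ levels of purity that the thresholds of one attribute can display.

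## V. Confidence decision tree algorithm

We now insert the new radii into the C-Tree scheme of [2]. Let $\varepsilon(m,\delta)$ be the plug-in radius from Theorem 1 or 3, set to $\infty$ when $m$ is too small for the theorem to apply. A leaf uses only the examples that reach it after its creation.

> **Algorithm 1** (one leaf, with tolerance $\tau$ and confidence $\delta$)
>
> Let $Q$ be the least integer with $2\varepsilon(2^Q,\delta/2)\le\tau$. For $q=0,1,\dots,Q$:
>
> 1. Wait until the leaf has $2^q$ examples, and set $\varepsilon_q=\varepsilon(2^q,\,2^{q-Q-1}\delta)$.
> 2. Let $\hat F$ minimize $\hat I$.
> 3. If $\hat I(\hat F)\le\hat I(F)-2\varepsilon_q+\tau$ for all $F\ne\hat F$, expand the leaf with $\hat F$ and stop.

**Theorem 5.** *(a) Algorithm 1 returns a $\tau$-optimal split with probability at least $1-\delta$. Suppose each leaf of depth $h$ runs it with confidence $\delta/((h+1)(h+2))$ on an i.i.d. stream. Then, at any time, a fresh example meets a split that is not $\tau$-optimal with probability at most $\delta$.*

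*(b) For small $\tau$, Algorithm 1 reads $O(H/\tau^2)$ examples, with $H$ as below. Every sequential rule that is $\tau$-optimal with probability at least $1-\delta$ under all $P$ reads $\Omega(H/\tau^2)$ examples in expectation under some $P$. In the last row, the constants do not depend on $d$.*

| Class | Entropy, Gini | Kearns–Mansour |
|---|---|---|
| type 1 | $\ell$ | $\ell$ |
| type 2 | $\ell$ | $\ell+\ln\ln(1/\tau)$ |
| type 3 | $\ell$ | $\ell+\ln(1/\tau)$ |
| axis-parallel thresholds | $\ln(d/\delta)$ | $\ln(d/\delta)+\ln\ln(1/\tau)$ |

*Proof.* See Appendix E.

## VI. Conclusions and future work

We have determined the order of the optimal confidence radius and of the optimal split tolerance, for every class of binary splits and every criterion satisfying (2). Entropy is statistically no harder than the Gini index. The Kearns–Mansour index, which has the best boosting guarantee of the three in [4], pays an unavoidable extra factor on thresholds and a larger one on oblique splits.

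Apart from Theorem 4 we have not optimized constants, and we make no empirical claims. We leave multi-class criteria open. Another question concerns rules that may return a split outside $\mathcal F$. The lower bound for chains applies to them unchanged, but the one for fans does not, and we do not know whether they can always reduce $\ln m$ to $\ln\ln m$ in (4).

## Appendix A. Proof of Theorem 1

In all proofs, $c$ and $C$ may change from line to line.

Put $\varphi(u)=\psi(1,u)$ and $s(u)=\varphi(u)/u$. The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$, $\varphi(1)=1$, and $\Phi\le\varphi\le2\Phi$ on $[0,1/2]$. Hence $s$ is nonincreasing and $s\ge1$ on $(0,1]$. Multiplying $u$ by $\theta\ge1$ changes $\varphi(u)/\sqrt u$ by a factor of at most $\sqrt\theta$ in either direction.

Any concave nondecreasing $g$ with $g(0)=0$ satisfies, for $u>0$ and $u'\ge0$,

$$|g(u')-g(u)|\le\min\Big\{\frac{g(u)}u|u'-u|,\ g(|u'-u|)\Big\}. \tag{5}$$

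For $y>0$, let $W(u,y)=\varphi(u)\sqrt{y/u}$ if $y\le u$, and $W(u,y)=\varphi(y)$ otherwise. By (5), for $B\ge1$,

$$|u'-u|\le B(\sqrt{uy}+y)\quad\Longrightarrow\quad|\varphi(u')-\varphi(u)|\le2B\,W(u,y). \tag{6}$$

As a function of $y$, $W$ is nondecreasing and $W/y$ is nonincreasing, so $W$ is subadditive. For $y\le1$ let

$$\mu(y)=\sup_{u\le1}W(u,y)=\sqrt y\max_{y\le u\le1}\varphi(u)/\sqrt u.$$

Then $\mu(y)/\sqrt y$ is nonincreasing. Rounding $u$ to a power of two gives $\mu(y)\le C\rho_1(1/y)$ for $y\le1/2$.

We use the following known inequality.

**Lemma 1.** *Let $\mathcal B$ be a countable class of events of VC dimension at most $D$, where $D\ge1$. Suppose each event has probability at most $r$ and their union has probability at most $\alpha r$, with $\alpha\ge1$. Then, with probability at least $1-e^{-x}$,*

$$\sup_{B\in\mathcal B}|\hat P(B)-P(B)|\le C(\sqrt{ry}+y),\qquad y=\frac{D\ln(e\alpha)+x}m,$$

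*where $C$ is absolute.*

The bound in expectation is [23, Corollary 5.1], with the indicator of the union as envelope and the covering numbers of [24]; see also [14]. The tail follows from Bousquet's inequality [25].

**Lemma 2.** *Fix a point $x$, and suppose all fans have size at most $f$, where $f\ge1$.*

*(a) The union $U$ of the cells $A\ni x$ with $b_A\le r$ satisfies $b_U\le fr$.*

*(b) If all chains also have size at most $f$, then the values $b_A$ for cells $A\ni x$ meet at most $N(f)<\infty$ of the intervals $(2^{-i-1},2^{-i}]$.*

*Proof.* (a) By countability it suffices to treat finite unions. Discard redundant cells. If $n\ge2$ cells remain, each has a point in none of the others, and these points form an $n$-fan with $x$. So at most $f$ cells remain.

(b) If $2n$ intervals are met, taking every second one gives cells $A_1,\dots,A_n\ni x$ with $b_{A_{i+1}}\ge2b_{A_i}>0$. Then $b_{A_i}>\sum_{j<i}b_{A_j}$, so for $i\ge2$ there is a point $z_i\in A_i\setminus\bigcup_{j<i}A_j$.

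Color each pair $2\le j<i$ according to whether $z_j\in A_i$. If $n$ is large in terms of $f$, Ramsey's theorem gives $f+2$ indices whose pairs all have the same color. One color gives an $(f+1)$-chain, and the other gives an $(f+2)$-fan with common point $x$. Both are impossible. ∎

To prove the theorem, we bound $|\psi(\hat a,\hat b)-\psi(a,b)|$ uniformly over cells, writing $a=a_A$ and $b=b_A$. By symmetry it suffices to treat cells with $b\le a$, with failure probability $\delta/2$. Let $M=m/D$ and $L=\lfloor\log_2M\rfloor$.

*Step 1: the majority class.* Apply Lemma 1 with $r=\alpha=1$. With probability at least $1-\delta/4$, every cell has

$$|\hat a-a|,\ |\hat b-b|\le\gamma:=C\sqrt{(D+\ell)/m},$$

where we take $C\ge1$. The quantity $\gamma$ is within the claimed bound.

If $a\le\gamma$, then (3) bounds the whole error by $2\gamma$. If $a>\gamma$, then $\hat b\le2a$, and (5) and (3) give $|\psi(\hat a,\hat b)-\psi(a,\hat b)|\le2\gamma$. It remains to bound $|\psi(a,\hat b)-\psi(a,b)|$ when $a>\gamma\ge M^{-1/2}$.

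*Step 2: the minority class.* Put $u=b/a\in[0,1]$. Assign the cell to a shell $(k,j)$ as follows. The index $k\ge0$ satisfies $2^{-k-1}<a\le2^{-k}$. The index $j=j(u)$ satisfies $2^{-j}<u\le2^{1-j}$ if $u>2^{-L}$, and equals $L+1$ otherwise. Within a shell, $r=2^{1-j-k}$ satisfies

$$b\le r\le4b+2/M.$$

By the $\epsilon$-net theorem [26], some set of at most $C_D4^k$ points meets every cell with $a>2^{-k-1}$. If fans have size at most $f$, then $D\le f+1$, and Lemma 2(a) shows that the events $\{X\in A,Y=0\}$ of a shell have a union of probability at most $C4^kr$. If chains are also bounded, Lemma 2(b) shows that at most $C4^k$ shells with a given $k$ are nonempty, since a dyadic interval for $b$ is compatible with at most three values of $j$.

Let $\pi_{L+1}=1$. For $j\le L$, let $\pi_j$ be the smaller of $L+2-j$ and the position of $\omega_j$ in the sorted list $\omega_{(1)},\dots,\omega_{(L)}$. Then $\sum_j\pi_j^{-2}\le4$. Apply Lemma 1 to each nonempty shell with the parameters below, which also define weights $g_j$.

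| $t$ | $\alpha$ | $x$ | $g_j$ |
|---|---|---|---|
| 1 | $C4^k$ | $\ell+3k+C$ | $1$ |
| 2 | $C4^k$ | $\ell+k+2\ln\pi_j+C$ | $\frac12\ln(1+\pi_j)$ |
| 3 | $1/r$ | $\ell+k+j+C$ | $j$ |

The failure probabilities sum to at most $\delta/4$. Outside the failure event, every cell under consideration satisfies

$$|\hat b-b|\le C(\sqrt{by}+y),\qquad y=\frac{k+1}M+\frac{g_j}M+\frac\ell m.$$

Dividing by $a$ and using (6), we get $|\psi(a,\hat b)-\psi(a,b)|\le Ca\,W(u,y/a)$. Now $k+1\le1/a$, $Ma^2\ge1$, and $aW(u,z/a)\le W(u,z)$ for all $z>0$. Subadditivity therefore gives

$$aW(u,y/a)\le a\,\mu\Big(\frac1{Ma^2}\Big)+W\Big(u,\frac{g_j}M\Big)+\mu\Big(\frac\ell m\Big).$$

The last term is at most $C\rho_1(m/\ell)$. The first is at most $\mu(1/M)$, which is at most $3\sup_{u\le 1}W(u,g_{j(u)}/M)$ because $g_j\ge1/3$. So it suffices to prove

$$W(u,g_{j(u)}/M)\le C\rho_t(M)\qquad\text{for all }u\in[0,1]. \tag{7}$$

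*Step 3: proof of (7).* For $t=1$, and for $t=2$ with $j=L+1$, the left side is at most $\mu(1/M)\le C\rho_1(M)$. This suffices, since $\rho_1\le C\rho_2$.

For $t=2$ and $j\le L$, we have $g_j\le(L+2-j)/2\le2^{L-j}$, so $g_j/M<u$. The left side is then at most $C\omega_j\sqrt{\ln(1+\pi_j)/M}\le C\rho_2(M)$.

For $t=3$, let $J$ be the largest integer with $J2^J\le M$. If $j\le J$, then $j/M<u$, and the left side is at most $C\omega_j\sqrt{j/M}$. If $j>J$, use $M<(J+1)2^{J+1}$, which gives $j\le L+1\le3J$ and $2^{-J}\le4J/M$. Both $u$ and $j/M$ are then at most $3\cdot2^{-J}$, so the left side is at most $3\varphi(2^{-J})\le12\,\omega_J\sqrt{J/M}$. ∎

## Appendix B. Proof of Theorem 2

### Two preliminary lemmas

**Lemma 3.** *Let $P_0,\dots,P_n$, with $n\ge2$, be finitely supported laws with $P_k\ge P_0/2$ and $\chi^2(P_k\|P_0)\le y/100$. Suppose no split is $\tau$-optimal for two of $P_1,\dots,P_n$, and $my\le\max\{\ln n,\ell\}$. Then no rule can, under each of $P_1,\dots,P_n$, be $\tau$-optimal with probability at least $1-\delta$ and stop within $m$ examples with probability at least $0.99$.*

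*Proof.* Suppose such a rule exists. Let $E_k$ be the event that it stops within $m$ examples and returns a split that is $\tau$-optimal for $P_k$. These events are disjoint, and $P_k^m(E_k)^2\ge0.74^2>0.54$. By Cauchy–Schwarz, $Q^m(E)^2\le e^{m\chi^2(Q\|P)}P^m(E)$ for any laws $P,Q$.

If $my\le\ln n$, choose $k$ with $P_0^m(E_k)\le1/n$. We get $0.54<n^{-0.99}$, which is false.

If $my\le\ell$, note that $P_2\ge P_0/2$ gives

$$\chi^2(P_1\|P_2)\le4\chi^2(P_1\|P_0)+4\chi^2(P_2\|P_0)\le0.08y.$$

Since $P_2^m(E_1)\le\delta$, we get $0.54<\delta^{0.92}$, which is also false. ∎

By Markov's inequality, every lower bound obtained from Lemma 3 also holds for the sequential rules in the theorem.

The laws in our constructions for types 1–3 are *balanced*, meaning $P(Y=1)=1/2$. We call mass with label 1 positive and mass with label 0 negative. Give a set $A$ the *coordinates* $u=b_A$ and $v=a_{A^c}$. The partition $\{A,A^c\}$ then has impurity

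$$\Lambda(u,v)=\psi(\tfrac12-v,u)+\psi(\tfrac12-u,v).$$

One of its two cells has $u+v\le1/2$, and for that cell (3) gives

$$\Lambda(u,v)\ge u+v. \tag{8}$$

Put $\kappa=\beta/8$. Fix $\eta>0$ so small that $4\eta\le p_0$ and $\varphi(4\eta)\le\kappa$. In particular $\eta\le1/32$.

**Lemma 4.** *For $0\le u<u'\le\eta$ and $0\le v\le\eta$,*

$$\kappa\,s(u')(u'-u)\le\Lambda(u',v)-\Lambda(u,v)\le s(u')(u'-u).$$

*The same holds with the two coordinates exchanged.*

*Proof.* With $p=z/(1+z)$, we have $\varphi(z)/z^\beta=(1+z)^{1-\beta}\Phi(p)/p^\beta$, which is nondecreasing for $z\le p_0$ by (2). Together with $1-\theta^\beta\ge\beta(1-\theta)$ and (5), this gives

$$\beta s(z')(z'-z)\le\varphi(z')-\varphi(z)\le s(z')(z'-z)\qquad(0\le z<z'\le p_0).$$

The first term of $\Lambda$ is $a\varphi(u/a)$ with $a=\frac12-v\ge\frac14$, and $s(u')/4\le s(u'/a)\le s(u')$. Its increment thus lies between $2\kappa s(u')(u'-u)$ and $s(u')(u'-u)$. The second term decreases, and by (5) it decreases by at most $\varphi(4\eta)(u'-u)\le\kappa s(u')(u'-u)$. ∎

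### Chains

Fix $u_*>0$ with $\varphi(u_*)\le\kappa\eta/2$, and let $K=4s(\eta/2)/\kappa^2$. Suppose we have an $n$-chain $x_1,\dots,x_{n+1}$ with $n\ge2$, and positive numbers $u_1,\dots,u_n$ such that

$$u_{j+1}\ge2u_j,\qquad u_n\le u_*,\qquad s(u_i)\ge Ks(u_j)\ \text{ for }2\le i<j\le n. \tag{9}$$

We first make all prefixes $T_j=\{x_1,\dots,x_j\}$ equally good. Let $I_0=\Lambda(0,\eta)\le\varphi(\eta)\le1/8$. Lemma 4 gives $\Lambda(u_j,\eta/2)\le I_0<\Lambda(u_j,\eta)$, so there is $v_j\in[\eta/2,\eta)$ with $\Lambda(u_j,v_j)=I_0$. The $v_j$ are decreasing. For $j\ge2$ put $w_j=v_{j-1}-v_j$. Applying Lemma 4 to $\Lambda(u_j,v_{j-1})-I_0$ along each coordinate gives

$$s(\eta/2)\,w_j\ge\kappa\,s(u_j)\,u_j/2. \tag{10}$$

Let $P_0$ be the balanced law on the chain under which $T_j$ has coordinates $(u_j,v_j)$ for $j\le n$. Given $0<\Delta_k\le u_k/20$, obtain $P_k$ by moving negative mass $\Delta_k$ from $x_k$ to $x_{k+1}$. Under $P_k$, the prefix $T_k$ has impurity

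$$\Lambda(u_k-\Delta_k,v_k)\le I_0-\kappa s(u_k)\Delta_k, \tag{11}$$

and the other prefixes $T_j$, $j\le n$, still have impurity $I_0$.

**Lemma 5.** *No split has impurity below $I_0$ under two of $P_1,\dots,P_n$.*

*Proof.* Suppose a split has impurity below $I_0$ under $P_k$. By (8), one of its cells $A$ has $u+v<1/8$. This cell contains $x_1$ and omits $x_{n+1}$. Let $j$ be the largest index with $x_j\in A$. Since $j$ is determined by the split alone, it suffices to show that $j=k$.

The first coordinate $u'$ of $T_j$ under $P_k$ is at least $u_j/2$, so $s(u')\le2s(u_j)$. On the chain, $A$ is obtained from $T_j$ by deleting some points $x_i$ with $2\le i<j$. Each has positive mass $w_i$ and negative mass at most $u_i$. By Lemma 4, (10) and (9), the impurity of $A$ minus that of $T_j$ is at least

$$\sum_{i\text{ deleted}}\big(\kappa w_i-2s(u_j)u_i\big)\ge\sum_{i\text{ deleted}}2u_i\Big(\frac{s(u_i)}K-s(u_j)\Big)\ge0.$$

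So $T_j$ has impurity below $I_0$, which forces $j=k$. ∎

For $y\le u_1$, take $\Delta_k=\sqrt{yu_k}/20$. Under $P_0$, the negative masses of $x_k$ and $x_{k+1}$ are at least $u_k/2$ and $u_k$. Hence $P_k\ge P_0/2$ and $\chi^2(P_k\|P_0)\le3\Delta_k^2/u_k\le y/100$. Let $\tau=\frac12\min_k\kappa s(u_k)\Delta_k$. By (11), a $\tau$-optimal split under $P_k$ has impurity below $I_0$. Lemmas 3 and 5 now give

$$\tau^*(m,\delta)\ge\frac\kappa{40}\sqrt y\,\min_k\frac{\varphi(u_k)}{\sqrt{u_k}}\qquad\text{if }y\le u_1\text{ and }my\le\max\{\ln n,\ell\}. \tag{12}$$

*All classes.* Two different nontrivial partitions have at least three nonempty intersections of cells. One point from each of three such intersections gives a 2-chain, when suitably ordered.

Assume $m\ge2\ell/u_*$ and let $y\le\ell/m$. Choose $j$ with $2^{-j}\ge y$ and $\rho_1(1/y)=\omega_j\sqrt y$. Put $u_1=\min\{2^{-j},u_*/2\}$ and $u_2=2u_1$. Both are within a constant factor of $2^{-j}$, and the last condition in (9) is vacuous. By (12),

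$$\tau^*(m,\delta)\ge c\,\rho_1(1/y)\qquad\text{for all }0<y\le\ell/m. \tag{13}$$

Taking $y=1/m$ and $y=\ell/m$ settles type 1. For types 2 and 3, it remains to prove $\tau^*\ge c\rho_t(m)$.

*Type 2.* Let $N$ attain the maximum in $\rho_2(m)$, and put $\omega=\omega_{(N)}$. If $N$ is at most a constant $N_0(\Phi)$, then $\rho_2(m)\le C\rho_1(m)$ and (13) suffices. Assume $N>N_0$.

By maximality, $\omega\le\omega_{(i)}\le2\omega$ for $N/2\le i\le N$. So at least $N/2$ dyadic numbers $u\in[1/m,1/2]$ have $\varphi(u)/\sqrt u\in[\omega,4\omega]$. Put $y=\ln(N+1)/(2m)$. Discard the numbers above $u_*$ or below $y$; there are $O(1+\ln\ln N)$ of them. Keep every $q$-th of the rest, where $q$ is the least integer with $2^{q/2}\ge4K$.

The remaining numbers satisfy (9). If $N_0$ is large, there are $n\ge\sqrt{N+1}$ of them, so $my\le\ln n$. The class has an $n$-chain, and (12) gives $\tau^*\ge c\,\omega\sqrt y\ge c\rho_2(m)$.

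### Fans

The cells of a fan need not be competitive, because other cells may contain several of the points $z_i$ and have smaller impurity. The next lemma removes such competitors.

**Lemma 6.** *If $\mathcal F$ has type 3, there is a constant $B$ with the following property. For every $n\ge2$ there are disjoint nonempty sets $S_0,S_1,Z$, with $|Z|=n$ and $|S_0|,|S_1|\le Bn$. Call a cell admissible if it contains $S_1$ and misses $S_0$. Then every admissible cell contains at most one point of $Z$, and every point of $Z$ lies in an admissible cell.*

*Proof.* Take a large fan. Call its common point $x_+$ and one other point $x_-$, and order the remaining points, which we call petals. An increasing tuple of petals *shows* a binary word if some cell containing $x_+$ and omitting $x_-$ has that word as its indicator on the tuple.

Fix $N$, and color each increasing $N$-tuple by the set of words it shows. If the fan is large enough, Ramsey's theorem gives $2N$ petals whose $N$-tuples all have one color. Keep the first $N$ of them. For $i\le N$, any $i$-tuple of kept petals extends by later petals to an $N$-tuple of that color. Hence all these $i$-tuples show the same set $\mathcal W_N^i$ of words.

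For each $i$ there are finitely many possible sets. By a diagonal argument, there is a sequence of values of $N$ along which each $\mathcal W_N^i$ is eventually equal to some $\mathcal W^i$. The language $\mathcal W=\bigcup_i\mathcal W^i$ is closed under deleting letters.

Write $\sigma(r,q)=(0^q1)^r0^q$. The fan property gives $\sigma(1,q)\in\mathcal W$ for all $q$. For $r>D$, the word $\sigma(r,1)$ contains every word of length $D+1$ as a subsequence, so it is not in $\mathcal W$. Let $r\in\{1,\dots,D\}$ be largest such that $\sigma(r,q)\in\mathcal W$ for all $q\ge1$. Fix $q$ with $\sigma(r+1,q)\notin\mathcal W$. Neither $r$ nor $q$ depends on $n$.

Let $i$ be the length of $\sigma(n+r-1,q)$. Choose $N\ge i$ with $\mathcal W_N^j=\mathcal W^j$ for all $j\le i$. Take $i$ of its kept petals, and mark those at the positions of the ones in $\sigma(n+r-1,q)$. Let $S_0$ consist of $x_-$ and the unmarked petals. Let $S_1$ consist of $x_+$ and $r-1$ marked petals, and let $Z$ be the other $n$ marked petals.

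An admissible cell with two points of $Z$ would make a subtuple show $\sigma(r+1,q)$, which is impossible. On the other hand, every word of length $i$ with exactly $r$ ones is a subsequence of $\sigma(r,i)$, and so belongs to $\mathcal W$. This gives an admissible cell through each point of $Z$. ∎

*Type 3.* Let $j$ attain the maximum in $\rho_3(m)$. If $j$ is at most a constant $j_0$, then (13) suffices. Otherwise set

$$u=2^{-j},\qquad n=\lceil u^{-\beta^2/4}\rceil,\qquad w=\frac{\varphi(u)}\kappa,\qquad y=\frac{\beta^2\ln(1/u)}{4m}.$$

Then $y\le j/m\le u$ and $my\le\ln n$. Condition (2) gives $\varphi(z)\le Cz^\beta$ on $[0,1]$. So as $j\to\infty$ we have $nw\to0$ and $n\varphi(nw)\le Cn^2u^{\beta^2}\to0$. Choose $j_0$ so that $j>j_0$ implies

$$nu\le nw\le\eta,\qquad\varphi(nw)\le\frac1{4Bn}.$$

Apply Lemma 6, with $Z=\{z_1,\dots,z_n\}$. Let the balanced law $P_0$ give each $z_k$ negative mass $u$ and positive mass $w$. Spread the remaining negative mass uniformly on $S_0$, and the remaining positive mass uniformly on $S_1$. Obtain $P_k$ by moving negative mass $\Delta=\sqrt{yu}/20$ from $z_k$ uniformly to $S_0$. Then $P_k\ge P_0/2$ and $\chi^2(P_k\|P_0)\le2\Delta^2/u\le y/100$.

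Now let $I_0=\Lambda(u,(n-1)w)$. By Lemma 4 and the choice of $w$,

$$I_0\le\Lambda(0,(n-1)w)+\varphi(u)\le\Lambda(0,nw)\le\varphi(nw)\le\frac1{4Bn}.$$

Under $P_k$ there are four kinds of splits.

- A split with no admissible cell has impurity at least $1/(4Bn)\ge I_0$, by (8).
- An admissible cell missing $Z$ gives impurity $\Lambda(0,nw)\ge I_0$.
- An admissible cell containing $z_i$ with $i\ne k$ gives impurity $I_0$.
- An admissible cell containing $z_k$ gives impurity at most $I_0-\kappa s(u)\Delta$.

A split of the last kind exists, and a split has at most one admissible cell. So Lemma 3 applies with $\tau=\kappa s(u)\Delta/2\ge c\,\omega_j\sqrt{j/m}=c\rho_3(m)$.

*Type 4.* Let $X$ be uniform on a shattered set of $N$ points, labeled by a uniformly random function. Some split has impurity zero. By (3), the impurity of the returned split is at least the smallest error of the four classifiers that are constant on its cells. Given the sample, the unseen labels are independent fair bits, so all four errors tend to $1/2$ in probability as $N\to\infty$. For any $\tau<1/2$, some fixed labeling therefore makes the rule fail with probability greater than $\delta$. ∎

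## Appendix C. Proof of Theorem 3

The thresholds on one coordinate have $D=2$ and fans of size at most 2. Applying Theorem 1 to each coordinate with confidence $\delta/d$ gives the upper bound.

Theorem 2 gives $\tau^*\ge c(\rho_2(m)+\rho_1(m/\ell))$, with $c$ depending only on $\Phi$. Also

$$\rho_1\big(m/\ln(d/\delta)\big)\le\sqrt2\,\rho_1\big(m/\max\{\ell,\ln d\}\big).$$

It therefore remains to show $\tau^*\ge c\rho_1(1/y)$ for $y=(\ln d)/m$, in the case $\ln d>\ell$.

Choose $u=u_1$ from $y$ as in the proof of (13), and let $\Delta=\sqrt{yu}/20$. Under $P_0$, let $Y$ be a fair bit, and let the coordinates of $X\in\{0,1\}^d$ be copies of $Y$, flipped independently with probability $2u$. Under $P_k$, lower the flip probability of coordinate $k$ to $2(u-\Delta)$. Then $P_k\ge P_0/2$ and $\chi^2(P_k\|P_0)\le4\Delta^2/u=y/100$.

On $\{0,1\}^d$, a threshold split is either trivial, with impurity $1/2$, or is given by a coordinate. Under $P_k$, each coordinate other than $k$ has impurity $\Lambda(u,u)$. By Lemma 4, coordinate $k$ has impurity at most $\Lambda(u,u)-\kappa s(u)\Delta$. Lemma 3 with $n=d$ gives $\tau^*\ge\kappa s(u)\Delta/2\ge c\rho_1(1/y)$. ∎

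## Appendix D. Proof of Theorem 4

Let $\lambda=\ln\ln m$ and $y=\lambda/m$, and fix a small $\zeta>0$. All $o(\cdot)$ terms refer to $m\to\infty$ and are uniform in $P$ and in the threshold.

*Upper bound.* Consider one coordinate. A threshold $\theta$ defines four events $E_i(\theta)$, one for each combination of cell and label. Each family $E_i(\cdot)$ is nested. Let $p_i=P(E_i)$ and $\xi_i=\sqrt{\hat p_i}-\sqrt{p_i}$, and let $i'$ index the same cell with the other label. Expanding the products gives

$$\hat I-I=\sum_i\sqrt{p_{i'}}\,\xi_i+\frac12\sum_i\xi_i\xi_{i'}.$$

Call $p_i$ *small* if $p_i\le\bar p:=(\ln m)/m$, and *large* otherwise.

Apply Lemma 1, with $\alpha=1$ and $x=2\lambda$, to the nested families $\{E_i(\theta):p_i\le2^q/m\}$ for $0\le q\le\lceil\log_2m\rceil$. With probability $1-o(1)$, we get $|\hat p_i-p_i|\le C(\sqrt{p_iy}+y)$, and hence $|\xi_i|\le C\sqrt y$, for all $\theta$. Only $O(\lambda)$ values of $q$ are needed to cover the small masses. Using $x=2\ln\lambda$ for these shows that $\xi_i=o(\sqrt y)$ whenever $p_i$ is small.

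For large $p_i$, put $Z_i=(\hat p_i-p_i)/(2\sqrt{p_i})$. Then $Z_i-\xi_i=\xi_i^2/(2\sqrt{p_i})=o(\sqrt y)$. Consequently

$$\hat I-I=S(\theta)+o(\sqrt y),\qquad S(\theta)=\sum_{i:\,p_i\text{ large}}\sqrt{p_{i'}}\,Z_i.$$

Cover $[0,1]$ by $[0,\bar p]$ and the intervals $(\bar p(1+\zeta)^q,\bar p(1+\zeta)^{q+1}]$, $q\ge0$. Group two thresholds together if each of their four masses lies in the same interval. The masses are monotone in $\theta$, so there are $O(\zeta^{-1}\ln m)$ groups. Choose a representative $\theta_0$ in each.

We have $S(\theta_0)=(\hat P-P)g$, where $g$ equals $\frac12\sqrt{p_{i'}/p_i}$ on each large event $E_i(\theta_0)$ and zero elsewhere. Thus $Pg^2\le1/4$ and $0\le g\le\bar p^{-1/2}$. Apply Bernstein's inequality with failure probability $2e^{-(1+\zeta)\lambda}$ per group. With probability $1-o(1)$, every representative satisfies

$$|S(\theta_0)|\le\sqrt{(1+\zeta)y/2}+o(\sqrt y).$$

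Within a group, for large $p_i$, the events $E_i(\theta)\setminus E_i(\theta_0)$ and $E_i(\theta_0)\setminus E_i(\theta)$ form two nested families of probability at most $\zeta p_i(\theta_0)$. Apply Lemma 1 to them with $x=2\lambda$. With probability $1-o(1)$, in every group $\hat p_i-p_i$ varies by at most $C(\sqrt{\zeta p_iy}+y)$. So $Z_i$, which is $O(\sqrt y)$, varies by at most $C\sqrt{\zeta y}+o(\sqrt y)$. The coefficient $\sqrt{p_{i'}}$ varies by at most $\zeta+\sqrt{\bar p}$.

A union bound over the $d$ coordinates now gives, with probability $1-o(1)$,

$$\sup_F|\hat I(F)-I(F)|\le\big(2^{-1/2}+C\sqrt\zeta+o(1)\big)\sqrt y. \tag{14}$$

Fix a split $F^*$ within $1/m$ of the infimum. For this split, $|\hat I-I|\le\sum_i|\xi_i|$ and $\mathbb E\xi_i^2\le1/m$, so its error is $o(\sqrt y)$ with probability $1-o(1)$. The empirical minimizer satisfies $\hat I(\hat F)\le\hat I(F^*)$. Its excess impurity is therefore bounded by the right side of (14).

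*Lower bound.* Use the chain construction of Appendix B with $\eta\le\zeta$ and

$$n=\Big\lfloor\frac{\ln m}{4\ln\lambda}\Big\rfloor,\qquad u_k=\frac{\lambda^k}{\sqrt m},\qquad\Delta_k=\sqrt{\frac{(1-\zeta)u_ky}\zeta}.$$

Here $s(u)=u^{-1/2}$ and $u_n\le m^{-1/4}$, so (9) holds for large $m$. Also $\Delta_k/u_k\to0$ uniformly in $k$, and $\ln n=(1+o(1))\lambda$.

In each of $P_0,\dots,P_n$, multiply the negative masses by $2\zeta$ and the positive masses by $2(1-\zeta)$. Since $\psi(a,b)=\sqrt{ab}$, every impurity is multiplied by $2\sqrt{\zeta(1-\zeta)}$, and Lemma 5 remains true with $I_0$ rescaled. Under $P_k$, the prefix $T_k$ improves on the rescaled $I_0$ by at least

$$2\sqrt{\zeta(1-\zeta)}\Big(\sqrt{\tfrac12-\zeta}\,\frac{\Delta_k}{2\sqrt{u_k}}-\Delta_k\Big)=(1-\zeta-o(1))\sqrt{(\tfrac12-\zeta)y}.$$

For any smaller $\tau$, the events $E_k$ that a given rule returns a split $\tau$-optimal for $P_k$ are disjoint.

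The laws $P_k$ and $P_0$ differ by $2\zeta\Delta_k$ at two atoms. One has $P_0$-mass $(1+o(1))2\zeta u_k$, and the other has mass of larger order. A Taylor expansion shows that, under $P_k$, the log-likelihood ratio of one example has mean

$$(1+o(1))\,\zeta\Delta_k^2/u_k=(1-\zeta+o(1))\,y$$

and variance $O(y)$. By Chebyshev's inequality, the log-likelihood ratio of the sample is at most $(1-\zeta/2)\lambda$ with probability $1-o(1)$. Choosing $k$ with $P_0^m(E_k)\le1/n$, we obtain

$$P_k^m(E_k)\le e^{(1-\zeta/2)\lambda}/n+o(1)=o(1).$$

Letting $\zeta\to0$ in the two bounds completes the proof. ∎

## Appendix E. Proof of Theorem 5

(a) The confidence parameters of the rounds sum to less than $\delta$. If all intervals are valid and the test passes, then for $F\ne\hat F$,

$$I(\hat F)\le\hat I(\hat F)+\varepsilon_q\le\hat I(F)-\varepsilon_q+\tau\le I(F)+\tau.$$

The test always passes at $q=Q$.

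For the whole tree we use the summation over depths from [2]. Given the history at the creation of a node, its region is fixed, and the later examples reaching it are i.i.d. from the conditional law. A node of depth $h$ therefore receives a bad split with conditional probability at most $\delta/((h+1)(h+2))$. The regions at depth $h$ are disjoint, so a fresh example meets a bad split at that depth with at most the same probability. These bounds sum to $\delta$ over $h\ge0$.

(b) In each case the upper and lower bounds of Section IV have order $\sqrt{(\ell'+g(m))/m}$. Here $\ell'$ is $\ell$ or $\ln(d/\delta)$, the function $g$ is $0$, $\ln\ln$ or $\ln$, and $H=\ell'+g(1/\tau)$.

For $B\ge2$, a power of two $m$ between $BH/\tau^2$ and $2BH/\tau^2$ satisfies $g(m)\le C(H+\ln B)$. For a large constant $B$, the radius at this $m$ is at most $\tau/2$, so $2^Q\le2BH/\tau^2$.

For the lower bound, take $m=\lfloor bH/\tau^2\rfloor$ with $b$ a small constant. For small $\tau$ we have $m\ge1/\tau$ and $m\ge C\ell'$. The lower bound on the tolerance is then at least $c\tau/\sqrt b>\tau$. It was obtained from Lemma 3, so it excludes every rule whose expected sample size is at most $m/100$ under all $P$. ∎
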